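\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bf The largest range of congestion levels for the Halfin-Whitt approximation of first passage times in the $GI/M/s$ system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fralix, Knessl and van Leeuwaarden obtained an exponential law for the time that the Halfin-Whitt diffusion needs to reach a high level $b$. We determine how fast $b$ may grow with $s$ if their formula is to be asymptotically exact for the time at which the $GI/M/s$ system first holds more than $s+b\sqrt s$ customers. The arrival rate is $s-\beta\sqrt s$ with $\beta>0$ fixed, and the interarrival law is fixed up to scale, with coefficient of variation $c<\infty$. We identify a finite exponent $\kappa(c)$ such that $b=o(s^{\kappa(c)})$ is necessary for every such law and sufficient for some such law. It equals $1/2$ exactly when $c^2<2$. As $c\to\infty$, $\kappa(c)=\zeta c/8+\frac12|r_0|(\zeta c/4)^{1/3}+O(1)$, where $\zeta$ is the first positive zero of the Bessel function $J_1$ and $r_0$ is the first zero of the Airy function.

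\vspace{1.5mm}
\noindent{\it AMS Subject Classification}: 60K25, 60J60, 60F05, 44A60, 33C45.
\end{abstract}

\section{Introduction}

The limit theorem of Halfin and Whitt \cite{HW} concerns the $GI/M/s$ system with unit service rate and arrival rate $s-\beta\sqrt s$. On bounded time intervals, the number of customers is approximately $s+\sqrt s X(t)$, where $X$ is a diffusion with piecewise linear drift. The interarrival law affects $X$ only through its coefficient of variation $c$.

Maglaras and Zeevi \cite{MZ} computed the mean time for $X$ to reach a level $b$. Fralix, Knessl and van Leeuwaarden \cite{FKL} found the Laplace transform of this time. For $\beta>0$ and $b\to\infty$ they showed that it is asymptotically exponential, with an explicit mean that grows exponentially in $b$. As a statement about the queue this is an iterated limit, first in $s$ and then in $b$, so it does not say which levels are covered in a system of given size.

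Joint limits of this kind have been studied for running maxima. Serfozo \cite{Se} considered birth-death processes, and Glynn and Whitt \cite{GW} gave sufficient conditions for the single-server queue. Closest to our setting, Pang and Whitt \cite{PW} justified the diffusion prediction for the $M/M/s$ system over time horizons $o(s^{1/2-\epsilon})$, which corresponds to levels $b=O(\log s)$. Related work covers loss probabilities with a fixed number of servers \cite{Ab}, logarithmic moderate deviations for many servers \cite{Pu}, and relative errors of stationary tails in Markovian queues \cite{BDF,WM}.

In this paper we give necessary and sufficient conditions for renewal input with finite variance and fixed $\beta>0$. For Poisson input the formula of \cite{FKL} holds precisely when $b=o(\sqrt s)$. No interarrival law with $c^2<2$ does better. We construct more variable laws for which the formula holds up to any prescribed power of $s$. For each $c$, however, there is a power $s^{\kappa(c)}$ at which it fails for every law, and we determine the smallest such power. We also show that if $\beta=o(\sqrt s)$ and $b$ grow proportionally and the third moment is finite, then the threshold is $\beta=o(s^{1/6})$, with at most one exceptional ratio $b/\beta$.

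The question reduces to a truncated Stieltjes moment problem. It is well known that higher moments govern the corrections to heavy-traffic decay rates \cite{AW,Si}. Chatterjee, Maguluri and Mukherjee \cite{CMM} recently showed that matching more moments raises the order of accuracy of the exponential approximation in the $M/G/1$ queue. Their target moments are those of the exponential law, so every order can be reached. Our target moments belong to no probability law, and the main work is to find how many of them can be matched. We do this by representing them through a signed density, built from Laguerre polynomials, that is close to a damped Bessel function. Section \ref{sec:main} states the results, and Sections \ref{sec:exp}--\ref{sec:thm} contain the proofs.

\section{Main results}\label{sec:main}

An \emph{input} is a random variable $U\ge0$ with mean one and variance $c^2<\infty$. Its law does not depend on $s$, and it may have an atom at zero. Put
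\[
a=\tfrac12(1+c^2),\qquad \phi(u)=\E[\e^{-uU}],\qquad \lambda=s-\beta\sqrt s,\qquad \eps=\beta/\sqrt s,\qquad \rho=1-\eps .
\]
The interarrival times are independent copies of $U/\lambda$, and the service times are exponential with mean one. At time zero a customer arrives and finds $s+\lfloor x\sqrt s\rfloor$ others, with $x\in\mathbb R$ fixed. Let $T_s(b)$ be the first time that the number of customers exceeds $s+b\sqrt s$. The parameters $b$ and $\beta$ may depend on $s$, and limits are as $s\to\infty$ unless stated otherwise. We write $\Rightarrow$ for convergence in distribution and $V$ for a unit exponential variable.

In \cite{FKL} space is rescaled to make the diffusion coefficient equal to $2$. In the original units, Propositions 4(a) and 6 of \cite{FKL} approximate $T_s(b)$ by $F(\beta,b)V$, where
\begin{equation}\label{F}
F(\beta,b)=a\,\e^{\beta b/a}\left[\frac1{\beta^2}+\frac1\beta\int_0^\infty \e^{\beta v-av^2/2}\,\dd v\right].
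\end{equation}
We call the approximation \emph{valid} along a sequence of parameters if $T_s(b)/F(\beta,b)\Rightarrow V$.

We first describe the passage time of the queue itself, with no restriction on how fast $b$ grows. Let $\sigma$ be the root in $(0,1)$ of $\sigma=\phi((1-\sigma)/\rho)$, and define
\begin{equation}\label{h}
h_k=\sum_{j=0}^k\binom kj\Psi_j,\qquad \Psi_j=\prod_{i=1}^j\frac{1-\phi(i/\lambda)}{\phi(i/\lambda)} .
\end{equation}

\begin{proposition}[Exponential limit law]\label{p:exp}
Fix an input. If $b\to\infty$, $\liminf\beta>0$ and $\beta=o(\sqrt s)$, then
\begin{equation}\label{true}
\frac{T_s(b)}{\E[T_s(b)]}\Rightarrow V,\qquad
\E[T_s(b)]\sim a\,\sigma^{-b\sqrt s}\left[\frac1{\beta^2}+\frac{h_s}{\beta\sqrt s}\right].
\end{equation}
\end{proposition}

Under these assumptions, validity is therefore equivalent to $\E[T_s(b)]\sim F(\beta,b)$. We consider the counterparts of the two regimes of \cite{FKL} in which the system is stable:
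\begin{itemize}
\item[(i)] $b\to\infty$, with $\beta>0$ fixed.
\item[(ii)] $b\to\infty$ and $\beta\to\infty$, with $\beta=o(\sqrt s)$.
\end{itemize}

Let $M(t)=\sum_{n\ge0}m_nt^n/n!$ be the solution, analytic near $t=0$, of
\begin{equation}\label{M}
M(t)=1+t\,\bigl(1+a\log M(t)\bigr).
\end{equation}
Thus $m_0=m_1=1$, $m_2=2a$, $m_3=6a^2-3a$ and $m_4=24a^3-36a^2+8a$. Define
\begin{equation}\label{N}
N(c)=\sup\bigl\{n:\ m_0,\dots,m_n\text{ are the moments of a law on }[0,\infty)\bigr\},\qquad
\kappa(c)=\frac{N(c)-1}2 .
\end{equation}
Our two main results show that $\kappa(c)$ is the best exponent attainable in regime (i), and determine its growth.

\begin{theorem}\label{t:bar}
For every $c\ge0$ the exponent $\kappa(c)$ is finite, and the following hold in regime {\rm(i)}.
\begin{itemize}
\item[\rm(a)] For every input with coefficient of variation $c$, validity implies $b=o(s^{\kappa(c)})$.
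\item[\rm(b)] There is a finitely supported input with coefficient of variation $c$ for which the approximation is valid for every $\beta>0$ whenever $b=o(s^{\kappa(c)})$.
\item[\rm(c)] $\kappa(c)=1/2$ if and only if $c^2<2$, and $\kappa(c)=1$ for $2\le c^2\le4.6$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:asy}
Let $\zeta=3.8317\ldots$ be the first positive zero of $J_1$, and let $r_0=-2.338\ldots$ be the largest zero of ${\rm Ai}$. As $c\to\infty$,
\begin{equation}\label{asy}
\kappa(c)=\frac{\zeta c}{8}+\frac{|r_0|}{2}\left(\frac{\zeta c}{4}\right)^{1/3}+O(1).
\end{equation}
Moreover, there is an absolute constant $C$ with the following property. For all large $c$, some finite mixture of Erlang laws is an input with coefficient of variation $c$ for which the approximation is valid in regime {\rm(i)} whenever $b=o(s^{\kappa(c)-C})$.
\end{theorem}

For a particular input, the range is set by the first moment that differs from $m_n$. Put
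\[
\gamma_n=\frac{\E[U^{n+1}]-m_{n+1}}{a^{n+1}(n+1)!}\in(-\infty,\infty].
\]

\begin{proposition}[Regime (i)]\label{p:one}
Let $n\ge2$ and suppose that $\E[U^k]=m_k$ for $k\le n$, which is automatic for $n=2$. If $\gamma_n<\infty$, then
\begin{equation}\label{err}
\log\frac{\E[T_s(b)]}{F(\beta,b)}=\bigl(\gamma_n+o(1)\bigr)\frac{(-\beta)^n\,b}{s^{(n-1)/2}}+o(1).
\end{equation}
The condition $b=o(s^{(n-1)/2})$ is sufficient for validity if $\gamma_n<\infty$. It is necessary if $\gamma_n\ne0$, including when $\gamma_n=\infty$.
\end{proposition}

Poisson input has $\gamma_2=1/2$. So if $b\sim\omega\sqrt s$, then \eqref{F} is too small by the factor $\e^{\omega\beta^2/2}$. For $c^2=2$, the gamma input has range $b=o(\sqrt s)$, while the input with $\Pp(U=0)=2/3$ and $\Pp(U=3)=1/3$ has range $b=o(s)$.

Proposition \ref{p:one} also settles the corresponding question for maxima. Let $s+\sqrt s Z_s$ be the largest number of customers during $[0,t_s]$, where $t_s\to\infty$, and let $b$ solve $F(\beta,b)=t_s\e^y$. By Proposition \ref{p:exp},
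\[
\Pp(Z_s\le b)=\Pp(T_s(b)>t_s)=\exp\bigl(-\e^{-y}F(\beta,b)/\E[T_s(b)]\bigr)+o(1).
\]
Hence, in the setting of Proposition \ref{p:one} with $\gamma_n$ finite and nonzero, $\beta Z_s/a-\log(t_s/F(\beta,0))$ has the standard Gumbel limit if and only if $\log t_s=o(s^{(n-1)/2})$. For the $M/M/s$ system the condition is $\log t_s=o(\sqrt s)$, compared with $t_s=o(s^{1/2-\epsilon})$ in \cite{PW}.

The exponent $\kappa(c)$ refers to the particular formula \eqref{F} and to the most favorable input. The next result concerns whole classes of inputs, and its second part applies to any two-moment formula.

\begin{proposition}[Classes of inputs]\label{p:class}
Fix $c>0$, and fix $\beta$ and a sequence $b$ as in regime {\rm(i)}.
\begin{itemize}
\item[\rm(a)] Let $2\le\nu<3$. The approximation is valid for all inputs with coefficient of variation $c$ and $\E[U^\nu]<\infty$ if and only if $b=O(s^{(\nu-2)/2})$. In particular, however slowly $b\to\infty$, it fails for some input.
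\item[\rm(b)] If one sequence $\tilde F_s$ satisfies $\E[T_s(b)]\sim\tilde F_s$ for all two-point inputs with coefficient of variation $c$, then $b=o(\sqrt s)$.
\end{itemize}
\end{proposition}

When $\beta$ grows as well, matching the moments $m_n$ no longer extends the range.

\begin{proposition}[Regime (ii)]\label{p:two}
If $\E[U^3]<\infty$, then
\begin{equation}\label{err2}
\log\frac{\E[T_s(b)]}{F(\beta,b)}=\frac{\beta^2}{\sqrt s}\left[\gamma_2b+\Bigl(\frac{\gamma_2}3+\frac1{6a}\Bigr)\beta+o(b+\beta)\right]+o(1).
\end{equation}
If also $b/\beta\to\omega\in(0,\infty)$ and $2a\gamma_2(3\omega+1)\ne-1$, the approximation is valid if and only if $\beta=o(s^{1/6})$.
\end{proposition}

\section{Proof of Proposition \ref{p:exp}}\label{sec:exp}

We use the classical regenerative approach to rare events \cite[Section VI.4]{As}, which is applied to the diffusion in \cite{FKL}. Here the law of a cycle changes with $s$, so we need uniform estimates. In this section $s$ is large and $C$ denotes constants independent of $s$.

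Put $\psi(v)=(1-\phi(v))/v$. This function is strictly decreasing, and $\psi(v)=1-av+o(v)$ as $v\downarrow0$. With $u=(1-\sigma)/\rho$, the equation for $\sigma$ gives
\begin{equation}\label{root}
\phi(u)=\sigma,\qquad\psi(u)=\rho,\qquad\text{and hence}\qquad u\sim1-\sigma\sim\eps/a .
\end{equation}
Let $K=\lfloor b\sqrt s\rfloor$. Then $\sigma^K\sim\sigma^{b\sqrt s}\le\e^{-\beta b/(2a)}$, so that
\begin{equation}\label{small}
\beta^2\sigma^K\to0 .
\end{equation}

Let $Y_n$ be the number of customers found by arrival $n\ge0$. This is an irreducible Markov chain whose upward steps have size one. Let $H_k$ be its hitting time of $k$, and let $\E_y$ refer to $Y_0=y$. Then $T_s(b)$ is the sum of the first $H_{s+K}$ interarrival times.

\subsection{The chain below $s$}

For $1\le k\le s$ we have
\begin{equation}\label{palm}
\E_{k-1}[H_k]=h_k .
\end{equation}
This is the loss formula of Palm and Tak\'acs \cite{Ta}, and we recall the derivation. In the system with $k$ servers and no waiting room, the states $k-1$ and $k$ of the arrival chain have the same transition law. So $\E_{k-1}[H_k]$ is the mean return time to $k$ in that chain. It equals $1/B_k$, where $B_j$ is the $j$th stationary binomial moment. Stationarity gives $B_j=\phi(j/\lambda)[B_j+B_{j-1}-\binom k{j-1}B_k]$, or equivalently
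\[
\Psi_jB_j=\Psi_{j-1}B_{j-1}-\binom k{j-1}\Psi_{j-1}B_k .
\]
Summing over $1\le j\le k$ yields $h_kB_k=1$.

Write $h_s=\sum_jt_j$ with $t_j=\binom sj\Psi_j$. For $w=i/s$,
\begin{equation}\label{ratio}
\frac{t_i}{t_{i-1}}=\frac{1-w+1/s}{\rho}\cdot\frac{\psi(w/\rho)}{\phi(w/\rho)} .
\end{equation}
Jensen's inequality gives $\psi(v)/\phi(v)\le(\e^v-1)/v\le\exp(v/2+v^2/24)$. Therefore
\begin{equation}\label{crude}
\frac{t_i}{t_{i-1}}\le\exp\Bigl(2\eps-\frac i{4s}\Bigr),\qquad t_j\le\exp\Bigl(2\eps j-\frac{j^2}{8s}\Bigr).
\end{equation}
For fixed $\theta>0$, the first bound is at most $\e^{-\theta/8}$ when $i\ge\theta s$. The terms with $j\ge2\theta s$ thus contribute $o(h_s)$. Since $\binom{s-k}j\ge(1-kj/s)\binom sj$, and $h_k$ increases with $k$, we obtain
\begin{equation}\label{flat}
h_{s-k}\le h_s\quad(0\le k<s),\qquad h_{s-k}\sim h_s\quad\text{for fixed }k .
\end{equation}

\subsection{Cycles}

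Generate departures by a Poisson clock of rate $s$, where a tick causes a departure with probability equal to the fraction of busy servers. The number $D$ of ticks in an interarrival time is Poisson with random mean $U/\rho$. For $Y_0\ge s$, let $S_n$ be the random walk with $S_0=Y_0$ and the corresponding steps $1-D$. Define
\[
\eta=\min\{n\ge1:S_n\le s\},\qquad\Delta=s-S_\eta,\qquad\tau=\min\{n\ge1:Y_n=s\}.
\]
Then $Y_n=S_n$ for $n<\eta$, and $S_\eta\le Y_\eta\le s$. Given $\Delta=j$, only the last $j$ ticks can fail to cause a departure, each with probability at most $j/s$. Hence
\begin{equation}\label{couple}
\Pp(Y_\eta\ne S_\eta\mid\Delta=j)\le j^2/s .
\end{equation}

The walk has negative drift and $\sigma^{-S_n}$ is a martingale, so the probability that the walk ever rises by $k$ is $\sigma^k$. Let $Y_0=s$. Reversing the order of the steps shows that the mean number of visits to $s+k$ before $\eta$ equals this probability. Consequently $\E_s[\eta]=1/(1-\sigma)$, and
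\begin{equation}\label{dom}
\Pp_s(\Delta=j)=\sum_{k\ge0}\sigma^k\Pp(D=k+1+j)\le\Pp(D^*>j),
\end{equation}
where $D^*$ is Poisson with random mean $2U$. As $\sum_jj\Pp(D^*>j)<\infty$, the variables $\Delta$ are uniformly integrable. Wald's identity and \eqref{root} give $\E_s[\Delta]=(1/\rho-1)/(1-\sigma)\to a$. Combining \eqref{palm} with \eqref{flat}--\eqref{dom}, we find the mean cycle length:
\begin{equation}\label{mu}
\mu:=\E_s[\tau]=\E_s[\eta]+\E_s\Bigl[\sum_{k=Y_\eta+1}^sh_k\Bigr]\sim a\Bigl(\frac1\eps+h_s\Bigr).
\end{equation}

Let $\mathcal A$ be the event that the cycle does not reach $s+K$, and let $p=1-\Pp_s(\mathcal A)$. The level can be reached within the cycle only before $\eta$. Optional stopping gives $1=p\sigma^{-K}+\E_s[\sigma^\Delta;\mathcal A]$. In particular $p\le\sigma^K\to0$. By uniform integrability,
\begin{equation}\label{p}
p(\sigma^{-K}-1)=\E_s[1-\sigma^\Delta;\mathcal A]\sim a(1-\sigma),\qquad\text{so that}\qquad p\sim\eps\sigma^K .
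\end{equation}

To bound the second moment of $\tau$, we first show that
\begin{equation}\label{g}
\E_y[\tau]\le C\mu\,(1+|y-s|),\qquad y\ge0 .
\end{equation}
For $y\le s$ this follows from \eqref{palm}, \eqref{flat} and \eqref{mu}. Now let $y=s+k$ with $k\ge1$. The strict descending ladder heights of $S$ have the law $\Pp_s(\Delta\in\cdot\mid\Delta>0)$. Their mean is bounded, because $\Pp_s(\Delta>0)\ge\Pp(D\ge2)$ is bounded away from zero. Since $\eta$ is one of the first $k$ ladder epochs, $\E_y[k+\Delta]\le Ck$. Wald's identity then gives $\E_y[\eta]\le Ck/\eps$, and \eqref{g} follows from $\E_y[\tau]\le\E_y[\eta]+h_s\E_y[\Delta]$.

The stationary law $\pi$ satisfies $\pi_{s+k}=\sigma^k/\mu\le(1-\sigma)\sigma^k$. Thus $\E_\pi[(Y_0-s)^+]\le C/\eps\le Cs\eps$, as $\beta$ is bounded below. Each customer leaves at rate at most one, so
\[
\E_\pi[Y_0]\ge(\E_\pi[Y_0]+1)\phi(1/\lambda)\ge(\E_\pi[Y_0]+1)(1-1/\lambda).
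\]
This gives $\E_\pi[Y_0]\ge\lambda-1$, and hence $\E_\pi|Y_0-s|\le Cs\eps$. By the Markov property and \eqref{g},
\[
\E_s[\tau^2]\le2\,\E_s\Bigl[\sum_{n=0}^{\tau-1}(\tau-n)\Bigr]=2\mu\sum_y\pi_y\E_y[\tau]\le C\mu^2s\eps .
\]
With \eqref{small} and \eqref{p} we conclude that
\begin{equation}\label{second}
p\,\E_s[\tau^2]/\mu^2\le C\beta^2\sigma^K\to0 .
\end{equation}

\subsection{The limit law}

Let $\Lambda=\mu/p$, and first take $Y_0=s$. By \eqref{second} and the Cauchy-Schwarz inequality, $\E_s[\tau;\mathcal A^c]=o(\mu)$. So the first cycle that reaches $s+K$ has mean length $o(\Lambda)$. The total length $\Sigma$ of the earlier cycles has mean $\E_s[\tau;\mathcal A]/p\sim\Lambda$. For $\theta>0$, using $|1-\e^{-t}-t|\le t^2/2$ and \eqref{second},
\[
\E_s[\e^{-\theta\Sigma/\Lambda}]=\Bigl(1+p^{-1}\E_s[1-\e^{-\theta\tau/\Lambda};\mathcal A]\Bigr)^{-1}\to\frac1{1+\theta}.
\]
Hence $H_{s+K}/\Lambda\Rightarrow V$ and $\E_s[H_{s+K}]\sim\Lambda$.

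The same holds from $y=s+\lfloor x\sqrt s\rfloor$. Indeed, $\E_y[H_s]=O(\mu\sqrt s)=o(\Lambda)$ by \eqref{g}, and the probability of reaching $s+K$ before $s$ is at most $\sigma^{s+K-y}\to0$. Finally, $\E[T_s(b)]=\E_y[H_{s+K}]/\lambda$ by Wald's identity, and $\lambda T_s(b)/H_{s+K}\to1$ in probability by the strong law of large numbers. Substituting \eqref{mu} and \eqref{p} into $\Lambda/\lambda$ gives \eqref{true}. \qed

\section{Proofs of Propositions \ref{p:one}, \ref{p:class} and \ref{p:two}}\label{sec:prop}

\subsection{Regime (i)}

Let $\beta$ be fixed. Uniformly for $i=O(\sqrt s)$, \eqref{ratio} gives $\log(t_i/t_{i-1})=\eps-ai/s+o(s^{-1/2})$. Therefore $t_{\lfloor v\sqrt s\rfloor}\to\e^{\beta v-av^2/2}$. By \eqref{crude} and dominated convergence, $h_s/\sqrt s$ tends to the integral in \eqref{F}. Writing $z=-\log\sigma$, we obtain from Proposition \ref{p:exp} that
\begin{equation}\label{red}
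\log\frac{\E[T_s(b)]}{F(\beta,b)}=b\sqrt s\,\Bigl(z-\frac\eps a\Bigr)+o(1).
\end{equation}

The next computation uses only $\eps\to0$. By \eqref{root}, $az-\eps=(1-\phi(u))/u-1-a\log\phi(u)$. By \eqref{M}, this expression vanishes when $\phi(u)$ is replaced by $M(-u)$. So, with $\xi(u)=M(-u)-\phi(u)$,
\begin{equation}\label{xi}
az-\eps=\frac{\xi(u)}u+a\log\frac{M(-u)}{\phi(u)}=\frac{\xi(u)}u\bigl(1+O(u)\bigr).
\end{equation}
Suppose that $\E[U^k]=m_k$ for $k\le n$. Taylor's formula and monotone convergence give, as $u\downarrow0$,
\[
\frac{\phi(u)-\sum_{k\le n}m_k(-u)^k/k!}{(-u)^{n+1}}
=\E\Bigl[\frac{U^{n+1}}{n!}\int_0^1(1-t)^n\e^{-tuU}\dd t\Bigr]\to\frac{\E[U^{n+1}]}{(n+1)!},
\]
whether or not the limit is finite. Since $u\sim\eps/a$, it follows that
\begin{equation}\label{z}
\frac{z-\eps/a}{(-\eps)^n}\to\gamma_n .
\end{equation}
Proposition \ref{p:one} follows from \eqref{red} and \eqref{z}. \qed

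\subsection{Classes of inputs}

Let $\chi(t)=1-t+t^2/2-\e^{-t}$, so that $0<\chi(t)\le\min(t^2,t^3)$ for $t>0$. Then $\xi(u)=\E[\chi(uU)]+O(u^3)$. By \eqref{red} and \eqref{xi}, validity is equivalent to $bs\,\xi(u)\to0$.

If $\E[U^\nu]<\infty$, dominated convergence gives $\xi(u)=o(u^\nu)=o(s^{-\nu/2})$. This proves sufficiency in (a).

Conversely, suppose that $b/s^{(\nu-2)/2}$ is unbounded. Choose $s_1<s_2<\cdots$ such that $b\ge4^ks^{(\nu-2)/2}$ and $s^{(3-\nu)/2}\ge4^k$ at $s=s_k$. Place mass $2^{-k}s_k^{-\nu/2}$ at $\sqrt{s_k}$ for each $k\ge k_0$. These atoms contribute at most $2^{1-k_0}$ to each of the moments of order $0$, $1$, $2$ and $\nu$. Since $c>0$, for large $k_0$ we can add an atom at zero and one further atom to obtain an input with variance $c^2$ and $\E[U^\nu]<\infty$. Along $s=s_k$,
\[
\xi(u)\ge\bigl(\chi(\beta/a)+o(1)\bigr)2^{-k}s_k^{-\nu/2},
\]
so $bs\,\xi(u)\to\infty$. This proves (a).

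For $0<t\le1$, the law with mean one on $\{1-t,\,1+c^2/t\}$ has variance $c^2$ and
\begin{equation}\label{twopoint}
\E[U^3]=1+3c^2+c^2(c^2/t-t).
\end{equation}
As $t$ varies, this takes every value in $[4a^2,\infty)$. Subtracting \eqref{err}, with $n=2$, for two such inputs proves (b). \qed

\subsection{Regime (ii)}

If $\E[U^3]<\infty$, expansion at zero gives
\[
\log\frac{\psi(v)}{\phi(v)}=(1-a)v+\bigl(B+\tfrac12\bigr)v^2+o(v^2),\qquad
B=\frac{\E[U^3]}6-\frac{a^2}2-a=a^3\gamma_2+\frac{a^2}2-\frac{3a}2 .
\]
Since $1/s=o(\eps^2)$, \eqref{ratio} yields, uniformly for $w=i/s\le32\eps$,
\[
\log(t_i/t_{i-1})=\eps-aw+\tfrac12\eps^2+(1-a)\eps w+Bw^2+o(\eps^2).
\]
Summing over $i$ gives, uniformly for $j\le32s\eps$,
\[
\log t_j=\eps j-\frac{aj^2}{2s}+s\eps^3\Bigl[G\Bigl(\frac j{s\eps}\Bigr)+o(1)\Bigr],\qquad
G(t)=\frac t2+\frac{(1-a)t^2}2+\frac{Bt^3}3 .
\]
Note that $s\eps^3=\beta^3/\sqrt s=o(\beta^2)$ and $G(1/a)=\gamma_2/3+1/(6a)$.

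Fix a small $\theta>0$. The sum of $\exp(\eps j-aj^2/(2s))$ over $|j/(s\eps)-1/a|\le\theta$ is asymptotic to $\sqrt{2\pi s/a}\,\e^{\beta^2/(2a)}$. The remaining $t_j$ with $j\le32s\eps$ add up to at most
\[
\sqrt s\,\exp\bigl(\beta^2/(2a)-a\theta^2\beta^2/2+o(\beta^2)\bigr).
\]
For $j>32s\eps$, \eqref{crude} gives $t_j\le\e^{-j^2/(16s)}$, and these terms add up to $O(\sqrt s)$. Both remainders are negligible. Letting $\theta\downarrow0$ and using the continuity of $G$, we get
\[
\log\frac{h_s}{\sqrt s}=\log\sqrt{\frac{2\pi}a}+\frac{\beta^2}{2a}+\frac{\beta^3}{\sqrt s}\Bigl(\frac{\gamma_2}3+\frac1{6a}+o(1)\Bigr)+o(1).
\]
The integral in \eqref{F} is asymptotic to $\sqrt{2\pi/a}\,\e^{\beta^2/(2a)}$, and the terms $1/\beta^2$ in \eqref{F} and \eqref{true} are negligible. Together with \eqref{z} for $n=2$, this proves \eqref{err2}. Under the last assumptions of Proposition \ref{p:two}, the bracket in \eqref{err2} is asymptotic to a nonzero multiple of $\beta$. Validity is then equivalent to $\beta^3/\sqrt s\to0$. \qed

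\section{Proofs of Theorem \ref{t:bar} and Theorem \ref{t:asy}}\label{sec:thm}

\subsection{The barrier}

We first show that some $m_n$ is negative. The map $y\mapsto(y-1)/(1+a\log y)$ sends $[1,\infty)$ onto $[0,\infty)$, and its derivative is positive because $\log y\ge1-1/y$. Its inverse continues $M$ analytically along $[0,\infty)$ and satisfies $M(t)=o(t^2)$ as $t\to\infty$. Suppose that all $m_n\ge0$. By Pringsheim's theorem, a finite radius of convergence would be a singularity on the positive axis, so $M$ is entire. But then $M(t)\ge at^2$ for all $t>0$, a contradiction. Hence $N(c)<\infty$.

Given an input, let $n$ be the largest integer such that $\E[U^k]=m_k$ for all $k\le n$. Then $2\le n\le N(c)$ and $\gamma_n\ne0$, so Proposition \ref{p:one} gives (a).

The mean of an integrable random vector lies in the convex hull of its range. Applied to $(U,\dots,U^{N(c)})$, this shows that some finitely supported law has the moments $m_0,\dots,m_{N(c)}$. Proposition \ref{p:one} then gives (b).

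Every input satisfies $\E[U^3]\ge\E[U^2]^2=4a^2$. The inequality $m_3\ge4a^2$ is equivalent to $c^2\ge2$. In view of \eqref{twopoint}, $N(c)\ge3$ if and only if $c^2\ge2$. For $N(c)\ge4$ it is necessary that
\[
\det(m_{i+j})_{i,j=0}^2=a(12a^3-44a^2+31a-8)\ge0 .
\]
The cubic factor is convex on $[1.5,2.8]$ and negative at both endpoints. This proves (c), and completes the proof of Theorem \ref{t:bar}. \qed

\subsection{A signed density for the moments}

We use four classical facts about the Laguerre polynomials $L_d^{(\alpha)}$ with $\alpha\in\{0,1\}$; see \cite[Sections 5.1, 6.32 and 15.3]{Sz}. Let $\Pi_d=(-1)^dd!\,L_d^{(1)}$, which is monic, and let $\ell_d$ be its largest zero.
\begin{itemize}
\item[(L1)] The zeros of $L_d^{(0)}$ and $L_d^{(1)}$ lie in $(0,\ell_d]$, and $\ell_d\le4d$. Indeed, they are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2i+\alpha+1$ $(0\le i<d)$ and off-diagonal entries $\sqrt{i(i+\alpha)}$ $(1\le i<d)$. These entries increase with $\alpha$, and the row sums are at most $4d$.
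\item[(L2)] $\ell_d=4d+2^{2/3}r_0(4d)^{1/3}+O(1)$ as $d\to\infty$.
\item[(L3)] The $d$-point Gauss rule for the weight $y^\alpha\e^{-y}$ has the zeros of $L_d^{(\alpha)}$ as nodes, has positive weights, and is exact up to degree $2d-1$. For $\alpha=1$, the weight at a node $\ell$ is $\int_0^\infty\Pi_d(y)^2y\e^{-y}\dd y\big/\bigl(\ell\,\Pi_d'(\ell)^2\bigr)$.
\item[(L4)] By Rodrigues' formula, $\int_0^\infty y^n\Pi_r(y)\e^{-y}\dd y=n!\,r!\binom{n-1}r$ for $n\ge1$.
\end{itemize}
Define
\[
\delta=\sqrt{2/a}=\frac{2}{\sqrt{1+c^2}},\qquad f(r)=\frac{2J_1(r)}r=\sum_{j\ge0}\frac{(-r^2/4)^j}{j!\,(j+1)!}.
\]

\begin{lemma}\label{l:W}
If $\delta\le1/500$, there is a function $W$ on $[0,\infty)$ such that
\begin{equation}\label{W}
m_n=a^{n-1}\int_0^\infty y^nW(y)\e^{-y}\dd y\quad(n\ge1),\qquad|W(y)-f(\delta y)|\le10\,\delta\,\e^{10\delta y}.
\end{equation}
\end{lemma}

\begin{proof}
Let $C_{n,j}$ be the number of permutations of $n-1$ objects with $n-1-j$ cycles. Lagrange inversion in \eqref{M}, followed by the expansion of the powers of $\log(1+w)$ in Stirling numbers, gives
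\begin{equation}\label{lag}
\frac{m_n}{n!}=\frac1n[w^{n-1}]\bigl(1+a\log(1+w)\bigr)^n=a^{n-1}\sum_{j\ge0}\frac{(-1/a)^j}{(j+1)!}\,C_{n,j}.
\end{equation}
For $1\le k\le j$ put
\[
w_{j,k}=\frac1{k!}\sum_{\substack{n_1+\dots+n_k=j+k\\ n_1,\dots,n_k\ge2}}\frac1{n_1\cdots n_k}.
\]
Then $w_{j,j}=1/(2^jj!)$ and $w_{j,k}\le\binom{j-1}{k-1}/k!$. Also, $(j+k)!\,w_{j,k}$ counts the permutations of $j+k$ objects with $k$ cycles and no fixed points. Define
\[
Q_0=1,\qquad Q_j=\sum_{k=1}^jw_{j,k}\Pi_{j+k},\qquad W=\sum_{j\ge0}\frac{(-1/a)^j}{(j+1)!}\,Q_j .
\]
Classifying permutations by their fixed points and using (L4), we obtain
\begin{equation}\label{Qmom}
\int_0^\infty y^nQ_j(y)\e^{-y}\dd y=n!\,C_{n,j}.
\end{equation}

Let $j\ge1$ and $Y=y+8j$. By (L1), $|\Pi_r(y)|\le Y^r$ for $r\le2j$, and $|\Pi_{2j}(y)-y^{2j}|\le16j^2Y^{2j-1}$. Since $Y^k/k!$ increases with $k$ for $k\le j$,
\[
\Bigl|Q_j(y)-\frac{y^{2j}}{2^jj!}\Bigr|\le\Bigl(\frac{16j^2}{2^j}+j2^{j-1}\Bigr)\frac{Y^{2j-1}}{j!}\le\frac{9^jY^{2j-1}}{j!}.
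\]
Replacing each $Q_j(y)$ by $y^{2j}/(2^jj!)$ turns the series for $W(y)$ into that for $f(\delta y)$. Put $i=2j-1$. We have $1/a=\delta^2/2$, $j!(j+1)!\ge i!/4^j$ and $Y^i\le(2y)^i+(16i)^i$. So the error in the $j$th term is at most
\[
5\delta\,\frac{(5\delta Y)^i}{i!}\le5\delta\Bigl[\frac{(10\delta y)^i}{i!}+(80\e\delta)^i\Bigr].
\]
As $80\e\delta<1/2$, summation gives the bound in \eqref{W}. It also shows that the absolute values of the terms of $W(y)$ add up to at most $2\e^{10\delta y}$. We may therefore integrate term by term, and \eqref{lag} and \eqref{Qmom} give the moments.
\end{proof}

We also need that $f$ lies above its tangent at $\zeta$. Put $A=-f'(\zeta)$, so that $A\zeta=-2J_0(\zeta)=0.805\ldots$.

\begin{lemma}\label{l:f}
For $r\ge0$ we have $|f(r)|\le1$, $|f''(r)|\le1$ and $f(r)\ge A(\zeta-r)$.
\end{lemma}

\begin{proof}
The first two bounds follow from $f(r)=\frac2\pi\int_{-1}^1\sqrt{1-t^2}\cos(rt)\,\dd t$. We have $f(r)=\prod_k(1-r^2/\zeta_k^2)$, where $\zeta_k$ runs over the positive zeros of $J_1$. So $f(r)/(\zeta-r)$ is log-concave on $[0,\zeta]$. Its endpoint values are $1/\zeta>A$ and $A$, which proves the last bound for $r\le\zeta$. The equation $f''+3f'/r+f=0$ shows that $f^2+f'^2$ is nonincreasing. Thus $|f'|\le A$ on $[\zeta,\infty)$, which proves the bound for $r\ge\zeta$.
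\end{proof}

From now on $\delta$ is sufficiently small. Let $\mathcal L$ be the linear functional on polynomials with $\mathcal L(t^n)=m_n$. By Lemma \ref{l:W},
\begin{equation}\label{L}
a\,\mathcal L(P)=\Bigl(a-\int_0^\infty W(y)\e^{-y}\dd y\Bigr)P(0)+\int_0^\infty P(ay)W(y)\e^{-y}\dd y .
\end{equation}
The coefficient of $P(0)$ is positive, because the integral in it is at most $2$.

Let $d\le1/\delta$ and $\alpha\in\{0,1\}$, and let $q\ne0$ be a real polynomial of degree less than $d$. Write $\langle\cdot\rangle$ for the mean under the probability density on $(0,\infty)$ proportional to $y^\alpha q(y)^2\e^{-y}$. For $k\ge1$, the Gauss rule with $d+k-1$ nodes gives
\[
\langle y^k\rangle\le\ell_{d+k-1}^{\,k}\le(8d)^k+(8k)^k .
\]
Hence $\langle\e^{10\delta y}\rangle\le\e^{80\delta d}+\sum_{k\ge1}(80\e\delta)^k\le\e^{80}+1$. By \eqref{W}, there is an absolute constant $C_0$ such that
\begin{equation}\label{avg}
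\langle y\rangle\le\ell_d,\qquad|\langle W\rangle-\langle f(\delta y)\rangle|\le C_0\delta .
\end{equation}
Both values of $d$ chosen below satisfy
\begin{equation}\label{edge}
\ell_d=\zeta/\delta+O(1),
\end{equation}
since $\ell_{d+1}-\ell_d=O(1)$ by (L2). As $\zeta<4$, they also satisfy $d\le1/\delta$.

\subsection{Construction of the input}

Let $d=d_-$ be the largest integer with $\ell_d\le\zeta/\delta-(C_0+1)/A$. By Lemma \ref{l:f} and \eqref{avg}, for all $q$ and $\alpha$ as above,
\[
\langle W\rangle\ge A(\zeta-\delta\ell_d)-C_0\delta\ge\delta>0 .
\]
A polynomial of degree at most $n=2d-1$ that is nonnegative on $[0,\infty)$ is a sum of terms $y^\alpha q(y)^2$ with $\deg q<d$; see \cite[Section 1.21]{Sz}. By \eqref{L}, $\mathcal L(P)>0$ for every nonzero polynomial $P$ of this kind.

The vectors $(\E[U],\dots,\E[U^n])$ of finite mixtures of Erlang laws, with arbitrary shapes and rates, form a convex set. Suppose that $(m_1,\dots,m_n)$ is not in this set. A separating hyperplane then gives a nonzero polynomial $P(t)=\sum_{k=1}^n\theta_k(t^k-m_k)$ with nonnegative mean under every Erlang law. Letting these laws concentrate at a point shows that $P\ge0$ on $[0,\infty)$. But $\mathcal L(P)=0$, a contradiction.

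Some finite Erlang mixture therefore has the moments $m_1,\dots,m_n$, and
\begin{equation}\label{low}
N(c)\ge2d_--1 .
\end{equation}
This mixture is an input with coefficient of variation $c$. By Proposition \ref{p:one}, the approximation is valid for it whenever $b=o(s^{d_--1})$.

\subsection{The matching obstruction}

Let $d=d_+$ be the smallest integer with $\ell:=\ell_d\ge\zeta/\delta+(C_0+3)/A$. Take $\alpha=1$ and $q(y)=\Pi_d(y)/(y-\ell)$. Since $\Pi_d$ is orthogonal to $q$, we have $\langle y\rangle=\ell$. The polynomial $q$ vanishes at every Gauss node except $\ell$, where it equals $\Pi_d'(\ell)$. So (L3) gives
\[
\int_0^\infty q(y)^2y\e^{-y}\dd y=\frac1\ell\int_0^\infty\Pi_d(y)^2y\e^{-y}\dd y,\qquad\text{that is,}\qquad\langle(y-\ell)^2\rangle=\ell .
\]
Taylor's formula, Lemma \ref{l:f}, \eqref{avg} and \eqref{edge} now yield
\[
\langle W\rangle\le f(\delta\ell)+\tfrac12\delta^2\ell+C_0\delta\le\bigl(-3+\tfrac12\zeta\bigr)\delta+O(\delta^2)<0 .
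\]
The polynomial $P$ defined by $P(ay)=yq(y)^2$ has degree $2d-1$, is nonnegative on $[0,\infty)$ and vanishes at zero. By \eqref{L}, $\mathcal L(P)<0$. No law on $[0,\infty)$ can therefore have the moments $m_0,\dots,m_{2d-1}$, and
\begin{equation}\label{up}
N(c)<2d_+-1 .
\end{equation}

Finally, put $R=\zeta c/4$, so that $\zeta/\delta=2R+o(1)$. By (L2) and \eqref{edge}, both $n=2d_-$ and $n=2d_+$ satisfy $n-|r_0|n^{1/3}=R+O(1)$. Hence both equal $R+|r_0|R^{1/3}+O(1)$. With \eqref{low} and \eqref{up}, this proves \eqref{asy}. It also shows that $d_--1\ge\kappa(c)-C$ for an absolute constant $C$, which completes the proof of Theorem \ref{t:asy}. \qed

\end{document}
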